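# Lipschitz Adaptivity with Multiple Learning Rates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhammedi, Koolen and Van Erven (2019) showed that Squint and MetaGrad can keep their second-order regret bounds when the scale of the losses is unknown. We give a short, self-contained proof of both results, for the same algorithms, with the same leading terms and smaller lower-order terms. One conservation law replaces their two potential arguments, and one concavity inequality replaces the case analyses of the optimal learning rate. The conservation law also allows the prior on learning rates to be chosen online. We use this to obtain both bounds without any restarts.

## 1 Introduction

In *online convex optimization* (OCO), a learner picks points from a bounded convex set in $\mathbb R^d$ for $T$ rounds. It observes a gradient of a convex loss after each pick, and is compared with a fixed point chosen in hindsight. *Prediction with expert advice* is the case of linear losses on the probability simplex. MetaGrad (Van Erven and Koolen, 2016) and Squint (Koolen and Van Erven, 2015) run many learning rates side by side. Their regret bounds have leading terms

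$$
\text{OCO: } O\big(\sqrt{V d\ln T}\big),\qquad
\text{Experts: } O\big(\sqrt{V(\mathrm{KL}(\rho\|\pi)+\ln\ln T)}\big). \tag{1}
$$

Here $V$ is the sum of squared instantaneous regrets against the comparator, $\pi$ is a prior on experts and $\rho$ is any comparator distribution.

Both methods need a bound on the gradients in advance. Mhammedi, Koolen and Van Erven (2019), henceforth MKE, removed this requirement. They clip the gradients, discard learning rates that have become too large, and restart when the scale has grown too much. Their main results (Theorems 3 and 8 there) state that the resulting algorithms, Squint+L and MetaGrad+L, still achieve (1).

Their analysis follows two separate tracks. For Squint, it bounds the drift of a potential whose range of integration shrinks, and then estimates the integral in three regimes of the optimal learning rate. For MetaGrad, it sets up a second potential and distinguishes two regimes. In both tracks the learning rate is tuned separately between consecutive restarts.

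**Main Contributions.** We prove both theorems from two observations.

- *Discarded learning rates should stay in the accounts.* If their wealth is frozen instead of removed, total gains never exceed total losses. This holds for proper and improper priors and for every activation schedule, so there is no drift to track.
- *The optimal learning rate need not be located.* The function $F(\eta)=\eta R-\eta^2V$ satisfies $F(\theta a)\ge\theta F(a)$ for $\theta\in[0,1]$. This reduces Squint's integral to $\int_0^1e^{\theta y}\,d\theta$, and it also handles MetaGrad's grid. The resulting bounds add up across restarts and are tuned once, without cases.

The first observation also shows that the restarts can be dropped. It suffices to give each new learning rate a fraction of about $1/\log_2t$ of the prior mass handed out so far. This yields one restart-free scheme that meets both regret bounds.

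**Related Work.** Clipping is due to Cutkosky (2019). The cancellation in Lemma 1 is that of Koolen and Van Erven (2015), and rests on an inequality of Cesa-Bianchi et al. (2007). Freezing inactive predictors is the specialists technique of Freund et al. (1997), which Mourtada and Maillard (2017) combine with unnormalised priors for a growing set of experts. Van der Hoeven et al. (2018) point out the common form of Squint and MetaGrad, and the language of wealth comes from Orabona and Pál (2016).

Two ideas of MKE are kept and reproved here: only the last two epochs matter, and a learning rate loses little before it is activated. Their estimate of the Squint integral follows Koolen (2015). Ours is closer in spirit to the shrinking argument of Blum and Kalai (1999). For MetaGrad's slaves we include the standard Online Newton Step calculation (Hazan et al., 2007; Van Erven and Koolen, 2016).

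Later work has kept or adapted the restarts (Mhammedi and Koolen, 2020; Chen et al., 2021; Yang et al., 2026). The closest is Van Erven et al. (2021), who restart only MetaGrad's master. Restart-free Lipschitz adaptivity is known for guarantees other than (1) (Jacobsen and Cutkosky, 2022; Xie et al., 2024; Asgari, 2026). The recent notes on Squint by Luo (2026) and Orabona (2026) concern a known loss range.

**Outline.** Section 2 treats Squint+L and Section 3 treats MetaGrad+L. Section 4 removes the restarts, and Section 5 concludes. Proofs not given in the text are in the appendices.

**Problem Setting and Notation.** In round $t$ the learner plays $\hat u_t$ in a closed convex set $\mathcal U$ and observes a vector $g_t$. Let $r_t^u=\langle\hat u_t-u,g_t\rangle$. We fix an arbitrary horizon and comparator, neither known to the learner, and suppress them in the notation.

- *Experts.* The set $\mathcal U$ is the simplex and $g_t$ is the loss vector. Write $r_t^k=r_t^{e_k}$ and $b_t=\max_k|r_t^k|$. For a comparator $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$, let $R=\mathbb E_{\rho(k)}\sum_tr_t^k$ and $V=\mathbb E_{\rho(k)}\sum_t(r_t^k)^2$. Set $c=2$.
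- *OCO.* The set $\mathcal U\subset\mathbb R^d$ contains $0$ and has diameter $D$. The vector $g_t$ is a subgradient at $\hat u_t$, and $b_t=D\|g_t\|_2$. For a comparator $u\in\mathcal U$, let $R=\sum_tr_t^u$ and $V=\sum_t(r_t^u)^2$. By convexity, the actual regret is at most $R$. Set $c=5$.

In both settings $|r_t^x|\le b_t$ for all $x\in\mathcal U$. Initial rounds with $b_t=0$ contribute nothing and are deleted. A single round has regret at most $b_1$, so we assume $b_1>0$ and $T\ge2$. With $B_0=0$, define

$$
B_t=\max_{s\le t}b_s,\qquad L_t=\sum_{s\le t}b_s,\qquad S_t=\sum_{s\le t}\frac{b_s}{B_s},\qquad S=S_{T-1}.
$$

Then $1\le S_t\le t$ and $L_t\le B_tS_t$.

The *clipped* quantities $\bar g_t,\bar r_t,\bar b_t$ are obtained by multiplying by $B_{t-1}/B_t$. For an interval $I$ of rounds, $\bar R_I$ and $\bar V_I$ are defined like $R$ and $V$, using $\bar r_t$ for $t\in I$. Thus $\bar V_I\le V$ and $\bar b_t\le B_{t-1}$. Since $|r_t-\bar r_t|\le b_t-\bar b_t=B_t-B_{t-1}$, we have

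$$
\sum_{s\le t}\bar b_s=L_t-B_t\qquad\text{and}\qquad R\le\bar R_{(1,T]}+B_T. \tag{2}
$$

Our analysis is in terms of $F_I(\eta)=\eta\bar R_I-\eta^2\bar V_I$, which satisfies

$$
F_I(\theta a)\ge\theta F_I(a)\qquad\text{for }\theta\in[0,1]. \tag{3}
$$

The *cost* of $I$ is the maximum of $F_I$ on $[0,1/(cB_T)]$. Cost is subadditive over adjacent intervals. Moreover,

$$
\operatorname{cost}(I)\le C\quad\Longrightarrow\quad\bar R_I\le2\sqrt{VC}+cB_TC \tag{4}
$$

for any $C>0$. To see this, take $1/a=\sqrt{V/C}+cB_T$ in $\bar R_I\le aV+C/a$.

## 2 The Second-order Quantile Bound for Experts

We describe Squint+L in a form that also covers MetaGrad+L. Lemmas 1 and 2 apply in both settings.

### 2.1 The Squint+L Algorithm

Consider a run over rounds $(\sigma,\tau]$ with a family of *bettors* $j$, weighted by a possibly infinite measure $\mu$. Bettor $j$ has a learning rate $\eta_j>0$ and initial wealth $W_\sigma^j=1$. In round $t$, a set $\mathcal A_t$ of bettors is *active*. We require that $\eta_j\le1/(2B_{t-1})$ on $\mathcal A_t$ and that $\int_{\mathcal A_t}\eta_j\,d\mu<\infty$. Each active bettor proposes a point $x_t^j\in\mathcal U$, and the learner plays

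$$
\hat u_t=\frac{\int_{\mathcal A_t}\eta_jW_{t-1}^j\,x_t^j\,d\mu}{\int_{\mathcal A_t}\eta_jW_{t-1}^j\,d\mu}, \tag{5}
$$

or any point of $\mathcal U$ if $\mu(\mathcal A_t)=0$. The wealth of an active bettor becomes

$$
W_t^j=W_{t-1}^j\,e^{z-z^2},\qquad\text{where } z=z_t^j=\eta_j\langle\hat u_t-x_t^j,\bar g_t\rangle.
$$

All other bettors keep their wealth.

In *Squint+C*, the bettors are the pairs $(k,\eta)$ with $0<\eta\le1/(2B_\sigma)$, and $d\mu=\pi_k\,d\eta/\eta$. Bettor $(k,\eta)$ proposes $e_k$ and is active as long as $\eta\le1/(2B_{t-1})$. Then (5) gives expert $k$ a weight proportional to

$$
\pi_k\int_0^{1/(2B_{t-1})}\exp\Big(\sum_{\sigma<s<t}\big(\eta\bar r_s^k-(\eta\bar r_s^k)^2\big)\Big)\,d\eta,
$$

which is the rule of MKE.

*Squint+L* plays $\pi$ in round 1 and then runs Squint+C under the following rule.

> **Restart rule.** A run that began after round $\sigma$ ends with the first round $\tau$ such that $B_\tau>B_\sigma S_\tau$. A new run then begins.

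The runs, with the last one cut off at $T$, divide $(1,T]$ into *epochs*.

### 2.2 Lipschitz Adaptivity of Squint+L

We begin with the conservation law: whatever some bettors gain, others must have lost.

**Lemma 1.** *In any run, $W_\tau^j-1$ is $\mu$-integrable and $\int(W_\tau^j-1)\,d\mu\le0$.*

The next lemma contains all we need to know about restarts.

**Lemma 2.** *Under the restart rule, every epoch $(\sigma,\tau]$ satisfies $L_{\tau-1}\le B_\sigma S^2$. If every epoch has cost at most $C>0$, then*

$$
R\le2\sqrt{2VC}+2cB_TC+2B_T.
$$

It remains to bound the cost of an epoch. Squint's prior has infinite mass, but small learning rates can lose very little, and the total loss is at most $1+2\ln S$. Lemma 1 gives the same bound on the total gain. Since $d\eta/\eta$ dominates the uniform distribution on every interval $(0,a]$, inequality (3) turns this into a bound on $F_I(a)$.

**Lemma 3.** *Every epoch of Squint+L has cost at most $\frac12(1+\sqrt{2\Gamma^\rho})^2$, where*

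$$
\Gamma^\rho=\mathrm{KL}(\rho\|\pi)+\ln\big(\ln S+\ln(2+S)\big)+\tfrac12 .
$$

Substituting into Lemma 2, and using $\frac12(1+\sqrt{2\Gamma^\rho})^2\le1+2\Gamma^\rho$ in the lower-order term, proves the first main result.

**Theorem 4.** *For every comparator $\rho$, Squint+L satisfies*

$$
R\le2\sqrt V\big(1+\sqrt{2\Gamma^\rho}\big)+8B_T\Gamma^\rho+6B_T.
$$

This implies Theorem 3 of MKE, which has the same $\Gamma^\rho$, the same first term, and the larger remainder $10B_T(\Gamma^\rho+\ln2)+4B_T$.

## 3 The Second-order Bound for Online Convex Optimization

By Lemma 2, we again only have to bound the cost of one epoch.

### 3.1 The MetaGrad+L Algorithm

A run of *MetaGrad+C* is the instance of (5) whose bettors are the grid points $\eta_i=2^{-i}/(cB_\sigma)$ for $i\ge0$. Their masses are $1/((i+1)(i+2))$, which sum to 1. A grid point $\eta$ is active in round $t$ when

$$
\frac1{B_{t-1}+\sum_{\sigma<s<t}\bar b_s}\le\eta\le\frac1{cB_{t-1}}. \tag{6}
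$$

Its proposals $x_t$ come from a *slave* with surrogate losses $f_t(x)=-\eta\bar r_t^x+(\eta\bar r_t^x)^2$. In its first active round $t$, the slave has $x_t=0$ and $A_{t-1}=\mathbf I/D^2$. It updates by

$$
A_t=A_{t-1}+2\eta^2\bar g_t\bar g_t^\top,\qquad
x_{t+1}=\operatorname*{argmin}_{x\in\mathcal U}\big\|x-x_t+A_t^{-1}\nabla f_t(x_t)\big\|_{A_t},
$$

where $\|v\|_A^2=v^\top Av$. *MetaGrad+L* plays $0$ in round 1 and then runs MetaGrad+C under the restart rule.

### 3.2 Lipschitz Adaptivity of MetaGrad+L

Fix a run over $I=(\sigma,\tau]$, and call a grid point *safe* if it is at most $1/(cB_T)$. Every $a\in(0,1/(cB_T)]$ has a safe grid point $\theta a$ with $\theta\in(\frac12,1]$. So (3) shows, for $C\ge0$, that

$$
F_I(\eta)\le C\text{ for all safe }\eta\quad\Longrightarrow\quad\operatorname{cost}(I)\le2C. \tag{7}
$$

A safe $\eta$ is inactive on an initial segment $(\sigma,s]$ and active on the rest, $J=(s,\tau]$. Either part may be empty. If $s>\sigma$, then the first inequality of (6) fails in round $s$. Since $\bar b_s\le B_{s-1}$, this gives $\eta\sum_{\sigma<t\le s}\bar b_t\le1$. Therefore

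$$
F_I(\eta)\le1+F_J(\eta). \tag{8}
$$

On $J$, the slave's log-wealth is almost as large as $F_J(\eta)$. This leads to the following bound, in which

$$
\Delta=d\ln\Big(1+\frac2{25d}\sum_{t=1}^T\frac{b_t^2}{B_t^2}\Big).
$$

**Lemma 5.** *Whatever the masses of the grid points, every safe $\eta$ satisfies $F_I(\eta)\le\ln W_\tau^\eta+\frac32+\frac12\Delta$.*

Lemma 1 bounds the wealth, and Lemma 2 then yields the second main result.

**Theorem 6.** *Let $\Lambda=3+\log_2\sqrt{\sum_{t\le T}S_t^2}$ and $\Gamma=2\Delta+4\ln\Lambda+4$. For every $u\in\mathcal U$, MetaGrad+L satisfies*

$$
R\le3\sqrt{V\Gamma}+12B_T\Gamma+2B_T.
$$

This implies Theorem 8 of MKE, which has the same $\Gamma$, the same first term, and the larger remainder $15B_T\Gamma+4B_T$.

## 4 Removing the Restarts Through an Online Prior

The restarts have a single purpose. Under a fixed prior, the discarded learning rates may carry almost all of the mass, and then Lemma 1 says little about the remaining ones. We can prevent this directly, by letting the masses grow slowly along the grid.

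In either setting, play any point in round 1 and then make a single run with $\sigma=1$, using the grid $\{2^{-i}/(cB_1):i\ge0\}$ and the activation rule (6). By (2), that rule now reads

$$
1/L_{t-1}\le\eta\le1/(cB_{t-1}).
$$

The ratio of the endpoints is at most $S_{t-1}/2$, so at most $\log_2S_{t-1}$ grid points are active in round $t$. A grid point needs no mass until it is first active.

> **Online prior.** Start with $M=1$. When $\eta$ first becomes active, in round $t$, give it mass $\gamma(\eta)=M/\log_2S_{t-1}$ and add $\gamma(\eta)$ to $M$. Handle simultaneous arrivals in decreasing order.

For OCO, each $\eta$ runs its slave as before. For experts, $\eta$ stands for the bettors $(k,\eta)$, which have mass $\pi_k\gamma(\eta)$ and propose $e_k$. In that case we write $W_t^\eta=\sum_k\pi_kW_t^{k,\eta}$. Predictions are given by (5).

A safe grid point sees only logarithmically many later arrivals, however much the scale grows. Its share of the total mass therefore stays large. Let $N=\max\{1,\log_2S\}$.

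**Lemma 7.** *With the online prior, every safe $\eta$ satisfies $W_T^\eta\le eN$.*

**Theorem 8.** *With the online prior and no restarts, every comparator satisfies*

$$
R\le2\sqrt{2VC}+2cB_TC+B_T,\qquad
C=\begin{cases}\mathrm{KL}(\rho\|\pi)+\ln N+2&\text{for experts,}\\ \frac12\Delta+\ln N+\frac52&\text{for OCO.}\end{cases}
$$

*For experts, this is at most the bound of Theorem 4. For OCO, it is at most $2\sqrt{V\Gamma}+5B_T\Gamma+B_T$.*

The proof uses neither epochs nor an improper prior, so Lemmas 2 and 3 are not needed for it. For OCO, the method keeps at most $\log_2T$ slaves active, like MetaGrad+L. For $K$ experts, it takes $O(K\log T)$ time per round, compared with $O(K)$ for Squint+L.

## 5 Conclusion

The guarantees of Squint+L and MetaGrad+L follow from conservation of wealth and concavity in the learning rate. The same two facts give both guarantees without restarts once the prior is assigned online. For experts, our online prior gives up Squint's closed-form weights. It would be interesting to find an equally simple rule that retains them.

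## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** An active bettor has $|z|\le\eta_j\bar b_t\le\frac12$, so

$$
-2|z|\le z-z^2\le e^{z-z^2}-1\le z. \tag{9}
$$

The last inequality holds because $\ln(1+z)-z+z^2$ has derivative $z(1+2z)/(1+z)$, and is therefore minimised at $z=0$. Wealths never exceed $e^{T/4}$ and $\eta_j$ is integrable on $\mathcal A_t$, so (9) shows that $W_t^j-W_{t-1}^j$ is integrable. By (9) and (5),

$$
\int(W_t^j-W_{t-1}^j)\,d\mu\le\Big\langle\int_{\mathcal A_t}\eta_jW_{t-1}^j(\hat u_t-x_t^j)\,d\mu,\ \bar g_t\Big\rangle=0.
$$

Sum over $t\in(\sigma,\tau]$. ∎

**Proof of Lemma 2.** We have $B_{\tau-1}\le B_\sigma S_{\tau-1}$, either because $\tau-1=\sigma$ or because round $\tau-1$ triggered no restart. Hence $L_{\tau-1}\le B_{\tau-1}S_{\tau-1}\le B_\sigma S^2$.

Now let $(\sigma,T]$ be the union of the last two epochs, or the only epoch if there is just one. Its cost is at most $2C$. If $\sigma=1$, then $L_\sigma\le B_T$. Otherwise the epoch $(\sigma,\tau]$ ended in a restart, and again $L_\sigma\le B_\sigma S_\tau<B_\tau\le B_T$. So (2) gives $R\le\bar R_{(\sigma,T]}+2B_T$, and (4) completes the proof. ∎

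**Proof of Lemma 3.** Fix an epoch $I=(\sigma,\tau]$ and write $W=W_\tau^{k,\eta}$. By (2) and Lemma 2, $\sum_{t\in I}\bar b_t\le L_\tau-B_\tau\le L_{\tau-1}\le B_\sigma S^2$. So (9) gives $W\ge e^{-v}$, where $v=2\eta B_\sigma S^2$ ranges over $(0,S^2]$. By Lemma 1,

$$
\int(W-1)_+\,d\mu\le\int(1-W)_+\,d\mu\le\int_0^{S^2}\min\{1,v\}\,\frac{dv}v=1+2\ln S.
$$

Fix $0<a\le1/(2B_T)$. Since $1/\eta\ge1/a$ on $(0,a]$, it follows that

$$
\int_0^1\sum_k\pi_kW_\tau^{k,\theta a}\,d\theta\le1+\int(W-1)_+\,d\mu\le2+2\ln S. \tag{10}
$$

If the bettors with rate $\eta$ are active exactly on an interval $J$, Jensen's inequality gives

$$
\ln\sum_k\pi_kW_\tau^{k,\eta}\ge\mathbb E_{\rho(k)}\ln\frac{\pi_kW_\tau^{k,\eta}}{\rho_k}=F_J(\eta)-\mathrm{KL}(\rho\|\pi). \tag{11}
$$

For $\eta=\theta a$ we have $J=I$. Combining (3), (11) and (10), and using $\ln(2+S)\ge1$, we obtain

$$
\int_0^1e^{\theta F_I(a)}\,d\theta\le2(1+\ln S)\,e^{\mathrm{KL}(\rho\|\pi)}\le2e^{\Gamma^\rho-1/2}.
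$$

Put $x=1+\sqrt{2\Gamma^\rho}\ge2$ and $C=x^2/2=\Gamma^\rho+x-\frac12$. We have $e^C\ge1+C$. We also have $e^x\ge2+x^2$, since this holds at $2$ and $e^x-x^2$ is increasing. Therefore

$$
\int_0^1e^{\theta C}\,d\theta=\frac{e^C-1}C\ge\frac{e^C}{1+C}=2e^{\Gamma^\rho-1/2}\,\frac{e^x}{2+x^2}\ge2e^{\Gamma^\rho-1/2}.
$$

Comparing the last two displays gives $F_I(a)\le C$. ∎

## Appendix B. Proofs of Section 3

**Proof of Lemma 5.** By definition, $F_J(\eta)-\ln W_\tau^\eta=\sum_{t\in J}\big(f_t(x_t)-f_t(u)\big)$. In view of (8), it suffices to bound this sum by $(1+\Delta)/2$.

Let $h_t=\nabla f_t(x_t)=(1-2\eta\bar r_t^{x_t})\,\eta\bar g_t$. The function $f_t$ is quadratic with Hessian $A_t-A_{t-1}$, and projection onto $\mathcal U$ does not increase the distance to $u$. Hence

$$
\begin{aligned}
2\big(f_t(x_t)-f_t(u)\big)&=2\langle h_t,x_t-u\rangle-\|x_t-u\|_{A_t}^2+\|x_t-u\|_{A_{t-1}}^2\\
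&\le\|x_t-u\|_{A_{t-1}}^2-\|x_{t+1}-u\|_{A_t}^2+h_t^\top A_t^{-1}h_t.
\end{aligned}
$$

Since $(1-2\eta\bar r_t^{x_t})^2\le(7/5)^2<2$, the matrix determinant lemma gives

$$
h_t^\top A_t^{-1}h_t\le2\eta^2\bar g_t^\top A_t^{-1}\bar g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.
$$

Summing over $J$ telescopes. Applying the AM–GM inequality to the eigenvalues of $D^2A_\tau$, we get

$$
2\sum_{t\in J}\big(f_t(x_t)-f_t(u)\big)\le\frac{\|u\|_2^2}{D^2}+d\ln\Big(1+\frac2d\sum_{t\in J}(\eta\bar b_t)^2\Big)\le1+\Delta,
$$

because $\|u\|_2\le D$ and $\eta\bar b_t\le b_t/(5B_t)$. ∎

**Proof of Theorem 6.** Fix an epoch $(\sigma,\tau]$ and a safe $\eta_i$. We claim that $\ln W_\tau^{\eta_i}\le2\ln\Lambda+\frac23$. This is clear if $\eta_i$ is never active, since then its wealth is 1. Otherwise (6), (2) and Lemma 2 give

$$
5B_\sigma2^i=1/\eta_i\le L_{\tau-1}\le B_\sigma S^2,\qquad\text{so}\qquad i+2\le2\log_2S.
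$$

The increments of $S_t$ are at most 1, so $S_t^3-S_{t-1}^3\le3S_t^2$. Summing gives $S^3\le3\sum_tS_t^2$, and hence $\log_2S\le\frac23\Lambda$. Lemma 1 now yields

$$
W_\tau^{\eta_i}\le(i+1)(i+2)\le(\tfrac43\Lambda)^2\le e^{2/3}\Lambda^2,
$$

as claimed. By Lemma 5 and (7), the epoch has cost at most $\Delta+4\ln\Lambda+\frac{13}3\le\frac98\Gamma$. Apply Lemma 2 with $C=\frac98\Gamma$ and $c=5$. ∎

## Appendix C. Proofs of Section 4

**Proof of Lemma 7.** If $\eta$ is never active, its wealth is 1. Otherwise, number the grid points that are ever active $1,\dots,m$ in order of arrival, and let $\eta$ be number $j$. A point $\eta'$ can only arrive in the first round with $L_{t-1}\ge1/\eta'$, so the points arrive in decreasing order.

Let $n_l$ be the value of $\log_2S_{t-1}$ at the $l$-th arrival, and let $M_l$ be the value of $M$ just after it, with $M_0=1$. Then

$$
n_1\le\dots\le n_m\le N,\qquad M_l=M_{l-1}(1+1/n_l)\le M_{l-1}e^{1/n_l}.
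$$

For $l\ge j$, the points $j,\dots,l$ are safe, so all of them are active when point $l$ arrives. Hence $l-j+1\le n_l$. We show by induction that

$$
M_l\le\gamma(\eta)\,n_l\,e^{(l-j+1)/n_l}\qquad\text{for }j\le l\le m.
$$

For $l=j$ this follows from $M_{j-1}=\gamma(\eta)n_j$. For the step, note that $n\mapsto ne^{q/n}$ is increasing on $[q,\infty)$. We may therefore replace $n_l$ by $n_{l+1}$ on the right, and then multiply by $e^{1/n_{l+1}}$.

Taking $l=m$ gives $M_m\le eN\gamma(\eta)$. Lemma 1 is a statement about the realised run, so it applies to the masses assigned by time $T$. It gives $\gamma(\eta)W_T^\eta\le M_m$. ∎

**Proof of Theorem 8.** Let $I=(1,T]$ and let $\eta$ be safe. By Lemma 7, $\ln W_T^\eta\le1+\ln N$. Hence $F_I(\eta)\le C$, by (8) and (11) for experts and by Lemma 5 for OCO. The regret bound follows from (7), (4) and (2).

For experts, $N\le\ln S+\ln(2+S)$ and $\Gamma^\rho\ge\frac12$. Thus $C\le\Gamma^\rho+\frac32\le\frac12(1+\sqrt{2\Gamma^\rho})^2$, which is the value that gave Theorem 4. For OCO, $N\le\Lambda$ and $\ln\Lambda\ge1$, so $C\le\Gamma/2$. ∎
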